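# Value-Gradient Learning with an Arbitrary Function Approximator: Global Optimality in Deterministic Problems with a Concave Optimal Q-Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairbank (2008) showed that learning the value-gradients along one greedy trajectory makes that trajectory locally extremal. We ask when value-gradients give global optimality, and how many episodes this takes. We consider deterministic finite-horizon problems whose optimal value function is differentiable, and whose optimal Q-function is smooth and strongly concave in the action, with condition number $\kappa$.

Given any $N$ policies or approximated value functions, one of which is correct, a value-gradient learner that never explores is within $\varepsilon$ of the globally optimal actions in all but $3\sqrt\kappa\ln N$ episodes. The bound does not depend on the horizon, the dimensions or the start states. The correct candidate may have an error that is exponentially small in the horizon. This extends the result to any Lipschitz-parametrised approximator, with a bound linear in the number of weights and in the horizon. With unconstrained actions and a fixed start, $\tilde O(\kappa\ln N)$ episodes suffice even if only the states and the total reward are observed.

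We also prove that, for constant $\kappa$, the dependence on $N$ is optimal up to a factor $(\ln\ln N)^2$. Without a function approximator, every method needs a number of model evaluations exponential in the horizon, although there is only one locally extremal trajectory. All bounds count episodes or model evaluations, not computation.

## 1. Introduction

In reinforcement learning (RL), it is usually not enough that the function approximator can represent the right answer. Consider a deterministic binary tree with $N$ leaves, one of which is rewarded. A list of $N$ policies contains the optimal one, yet any learner needs about $N/2$ episodes. Exponential lower bounds persist even when the optimal Q-function is linear in known features (Weisz et al., 2021). Positive results therefore tend to restrict the approximator, or to assume that a suitable exploring distribution is available.

Fairbank (2008) proposed another route for deterministic problems with continuous states and a differentiable model. The gradient of the value function carries information about neighbouring trajectories, so learning it along one trajectory gives local extremality with no exploration. That paper does not bound the number of episodes, and sets global optimality aside. It ends by doubting the usefulness of a value function, because its one convergent algorithm coincides with back-propagation through time (BPTT; Werbos, 1990).

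Our thesis is that, when the optimal Q-function is concave in the action, value-gradients make representability sufficient for any approximator. The reason is that *the value-gradient at the last wrong action of a trajectory is exact*. Every suboptimal episode therefore tells the learner, at one state, in which direction the globally optimal action lies.

Section 1.2 proves the exact form of this principle, which gives a bound of $(m+1)\ln N$ suboptimal episodes for $m$-dimensional actions. Section 2 assumes strong concavity and smoothness, and proves the main result: a bound of $3\sqrt\kappa\ln N$ that tolerates a small approximation error. Section 3 removes the need for a model, when actions are unconstrained and the start is fixed. Section 4 gives the lower bound, and Section 5 gives conclusions and limitations.

The closest earlier results are as follows.

- Wen and Van Roy (2013) bound the number of suboptimal episodes in a deterministic system by the eluder dimension of a class containing the optimal Q-function. They need no concavity. However, the eluder dimension is exponentially large even for one-layer neural networks (Dong et al., 2021).
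- Dong et al. (2021) avoid the eluder dimension by combining online learning with derivative information. They assume a class containing the true model. They obtain local maxima in RL, and global maxima in concave one-step problems. We take from them the idea of measuring gradients along random directions.
- Bhandari and Russo (2024) show that finite-horizon policy-gradient objectives have no suboptimal stationary points under a condition related to ours. They use an exploratory start distribution and a separately parametrised policy for each time step. Their backward induction is a precursor of the one in Section 1.2.

We know of no earlier guarantee of global optimality for multi-step problems of this kind whose cost is only the logarithm of the size of an arbitrary class.

Our weight updates descend from the halving algorithm (Littlestone, 1988), its centre-point and median variants (Gilad-Bachrach et al., 2004; Emamjomeh-Zadeh et al., 2016), and defensive forecasting (Vovk et al., 2005). The reduction to online learning resembles that of Ross et al. (2011), but needs no expert.

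### 1.1 Problem Notation and Definitions

**Model.** States lie in $\mathbb R^n$ and actions in a closed convex set $A\subseteq\mathbb R^m$. An episode has $F$ steps, with $x_{t+1}=f_t(x_t,a_t)$ and total reward $R=\sum_{t<F}r_t(x_t,a_t)$. The functions $f_t$ and $r_t$ are continuously differentiable. Norms are Euclidean.

**Optimal functions.** Put $V^*_F=0$ and
$$Q^*_t(x,a)=r_t(x,a)+V^*_{t+1}(f_t(x,a)),\qquad V^*_t(x)=\max_{a\in A}Q^*_t(x,a).$$
The optimal value-gradient is $G^*_t=\nabla V^*_t$.

**Assumption A.** The maxima are attained, each $V^*_t$ is continuously differentiable, and each $Q^*_t(x,\cdot)$ is concave on $A$.

**Assumption B.** Assumption A holds, and there are known constants $0<\mu\le L$ and $B\ge1$ such that, for all $t$ and $x$, on $A$:

- $Q^*_t(x,\cdot)$ is $\mu$-strongly concave;
- $\nabla_aQ^*_t(x,\cdot)$ is $L$-Lipschitz and $\nabla_xQ^*_t(x,\cdot)$ is $BL$-Lipschitz;
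- $\|\partial_xf_t\|\le B$ and $\|\partial_af_t\|\le B$.

We write $\kappa=L/\mu$, and $\pi^*_t(x)$ for the optimal action, which is then unique. Neither assumption asks for concavity in the state, concavity of $R$, or stable dynamics.

If $a^*$ is optimal at $x$, then $V^*_t-Q^*_t(\cdot,a^*)$ is non-negative and vanishes at $x$. Hence
$$G^*_t(x)=\nabla_xQ^*_t(x,a^*).\tag{1}$$

**Value-gradients along a trajectory.** Put $p_F=0$, and compute backwards
$$p_t=\nabla_xr_t+(\partial_xf_t)^Tp_{t+1},\qquad g_t=\nabla_ar_t+(\partial_af_t)^Tp_{t+1},$$
with derivatives evaluated at $(x_t,a_t)$. Then $g_t=\partial R/\partial a_t$. The vector $p_t$ is Fairbank's target value-gradient for $\lambda=1$, with the terms in $\partial\pi/\partial x$ omitted. Writing $q_t=p_t-G^*_t(x_t)$, we have $q_F=0$ and
$$g_t=\nabla_aQ^*_t(x_t,a_t)+(\partial_af_t)^Tq_{t+1},\tag{2}$$
$$q_t=\nabla_xQ^*_t(x_t,a_t)-G^*_t(x_t)+(\partial_xf_t)^Tq_{t+1}.\tag{3}$$

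**Extremal and accurate trajectories.** Step $t$ is *extremal* if $\langle g_t,a-a_t\rangle\le0$ for all $a\in A$. A trajectory is *locally extremal* if all its steps are.

Under Assumption B, put $e_t=\pi^*_t(x_t)-a_t$, and call the trajectory *$\varepsilon$-accurate* if $\sum_t|e_t|\le\varepsilon$. This is a global property, since
$$V^*_0(x_0)-R=\sum_t\big(V^*_t(x_t)-Q^*_t(x_t,a_t)\big).$$
An $\varepsilon$-accurate trajectory thus loses at most $L\varepsilon^2/2$ when $A=\mathbb R^m$, and at most $\varepsilon\sup|\nabla_aQ^*|$ in general.

**Function approximator.** The learner is given a list $\Pi=\{\pi^1,\dots,\pi^N\}$ of arbitrary maps from $(t,x)$ to $A$. They may be actors, or greedy policies on approximated value functions, and they need not be continuous. The list is *$\delta$-realisable* if some $\pi^\circ\in\Pi$ satisfies $|\pi^\circ_t(x)-\pi^*_t(x)|\le\delta$ for all $t$ and $x$.

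#### 1.1.1 Example - Models Linear in the Action

Consider a discretised continuous-time model,
$$f_t=x+\Delta t\,(\bar f(x)+Ea),\qquad r_t=\Delta t\,\bar r(x,a).$$
Let $\bar f$ be Lipschitz. Let $\bar r$ be $\bar\mu$-strongly concave in $a$, with its full gradient $\bar L$-Lipschitz in $a$. Suppose that every $G^*_t$ exists and is $\Gamma$-Lipschitz.

The term $V^*_{t+1}\circ f_t$ has curvature at most $\Delta t^2\,\Gamma\|E\|^2$ in the action. So if $\Delta t\,\Gamma\|E\|^2\le\bar\mu/2$, Assumption B holds with $\kappa\le3\bar L/\bar\mu$. For such models, concavity of $Q^*$ follows from smoothness of the optimal value function, however non-concave the reward is in the state.

### 1.2 Motivation: The Last Wrong Action

We use the centre-point theorem (Rado, 1946). For any finite list of points in $\mathbb R^m$, there is a point $a$ in their convex hull such that every closed half-space containing $a$ contains at least a fraction $1/(m+1)$ of the list.

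**Theorem 1** *Under Assumption A, every locally extremal trajectory is globally optimal. If some policy in $\Pi$ is optimal at every state, then a deterministic learner that observes the $g_t$ is exactly optimal in all but $(m+1)\ln N$ episodes, for any sequence of start states.*

Proof: Suppose $q_{t+1}=0$. By Eq. 2, $g_t=\nabla_aQ^*_t(x_t,a_t)$. If step $t$ is extremal, then $a_t$ is optimal by concavity, and Eqs. 1 and 3 give $q_t=0$. Backward induction proves the first claim.

The learner keeps a list of surviving policies, and at each state plays a centre-point of their actions. If the trajectory is not locally extremal, let $t$ be its last non-extremal step. The same induction gives $g_t=\nabla_aQ^*_t(x_t,a_t)$, so $a_t$ is not optimal. By concavity, the optimal policy $\pi^\circ\in\Pi$ satisfies
$$\langle g_t,\pi^\circ_t(x_t)-a_t\rangle\ge Q^*_t(x_t,\pi^\circ_t(x_t))-Q^*_t(x_t,a_t)>0.$$
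The learner deletes every $\pi^i$ with $\langle g_t,\pi^i_t(x_t)-a_t\rangle\le0$. This removes at least a fraction $1/(m+1)$ of the survivors and never removes $\pi^\circ$. So it happens at most $(m+1)\ln N$ times. ∎

This argument depends on exact zeros, and its bound grows with $m$. The next section removes both drawbacks.

## 2. A Learning Algorithm for Value-Gradients

Assumption B holds throughout this section. Define
$$K=60\,\kappa^{3/2}B^3,\qquad \theta=\frac{\varepsilon}{3\kappa}.$$
With $P_A$ the projection onto $A$, the *observed correction* and the *true correction* at step $t$ are
$$d_t=P_A(a_t+g_t/L)-a_t,\qquad d^*_t=P_A\big(a_t+\nabla_aQ^*_t(x_t,a_t)/L\big)-a_t.$$
The learner can compute $d_t$, but not $d^*_t$.

### 2.1 Which Corrections Can Be Trusted

The first lemma is a standard property of projected gradient steps (Nesterov, 2004).

**Lemma 2** *We have $\langle d^*_t,e_t\rangle\ge\frac12|d^*_t|^2+\frac1{2\kappa}|e_t|^2$. Consequently*
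$$|d^*_t|\le2|e_t|,\qquad|e_t|\le2\kappa|d^*_t|,\qquad\langle d^*_t,e_t\rangle\ge|d^*_t||e_t|/\sqrt\kappa.$$

Proof: Drop the subscripts, write $Q=Q^*_t(x_t,\cdot)$, and let $g^*=\nabla Q(a)$. Then
$$Q(a)+\langle g^*,e\rangle-\tfrac\mu2|e|^2\ge Q(a+e)\ge Q(a+d^*)\ge Q(a)+\langle g^*,d^*\rangle-\tfrac L2|d^*|^2.$$
The projection gives $\langle g^*,e-d^*\rangle\le L\langle d^*,e-d^*\rangle$. Combining the two proves the inequality. The consequences follow from the Cauchy–Schwarz and arithmetic–geometric mean inequalities. ∎

Call step $t$ a *pivot* if $d_t\ne0$ and $|d_s|\le K^{t-s}|d_t|$ for all $s>t$. A pivot is the robust version of the last wrong action.

**Lemma 3** *Along any trajectory:*

*(a) If $K^t|d_t|\le\theta$ for all $t$, the trajectory is $\varepsilon$-accurate.*

*(b) If $t$ is a pivot and $|y-\pi^*_t(x_t)|\le|d_t|/(20\sqrt\kappa)$, then $y\ne a_t$ and*
$$\Big\langle\frac{y-a_t}{|y-a_t|},\frac{d_t}{|d_t|}\Big\rangle\ge\frac1{2\sqrt\kappa}.$$

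Proof: Put $c_t=|q_t|/L$. Projection is non-expansive, so Eq. 2 gives $|d_t-d^*_t|\le Bc_{t+1}$. Eqs. 1 and 3 give $c_t\le B|e_t|+Bc_{t+1}$. By Lemma 2, $|e_t|\le2\kappa(|d_t|+Bc_{t+1})$. Hence
$$c_t\le J(|d_t|+c_{t+1}),\qquad J=3\kappa B^2.$$
Since $c_F=0$, it follows that $c_{t+1}\le\sum_{s>t}J^{s-t}|d_s|$. Also $J/K=1/(20\sqrt\kappa B)$. Summing a geometric series, for any $\rho\ge0$,
$$|d_s|\le\rho K^{t-s}\ \text{ for all }s>t\quad\Longrightarrow\quad|d_t-d^*_t|\le\frac{\rho}{10\sqrt\kappa}.\tag{4}$$

For (a), take $\rho=\theta K^{-t}$. Then $|e_t|\le2\kappa|d^*_t|\le2.2\,\kappa\theta K^{-t}$. As $K\ge60$, the sum over $t$ is at most $3\kappa\theta=\varepsilon$.

For (b), take $\rho=|d_t|$. Then $|d^*_t|\ge0.9|d_t|$, so $|e_t|\ge0.45|d_t|$. By Lemma 2 and Eq. 4,
$$\langle d_t,e_t\rangle\ge\frac{|d^*_t||e_t|}{\sqrt\kappa}-\frac{|d_t||e_t|}{10\sqrt\kappa}\ge\frac{0.8\,|d_t||e_t|}{\sqrt\kappa}.$$
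The vector $y-a_t$ differs from $e_t$ by at most $|e_t|/(9\sqrt\kappa)$. It is therefore non-zero, and the two corresponding unit vectors differ by at most $2/(9\sqrt\kappa)$. Finally, $0.8-2/9>1/2$. ∎

### 2.2 The Weight Update

The learner holds probability weights $\nu_1,\dots,\nu_N$, initially equal.

**Median policy.** At state $x_t$, play a point $a_t$ that minimises $\sum_i\nu_i|\pi^i_t(x_t)-a|$ over $a\in\mathbb R^m$. A minimiser can be taken in the convex hull of the candidates' actions, and hence in $A$.

The optimality condition for this minimum supplies vectors $n^i_t$ with
$$|n^i_t|\le1,\qquad\sum_i\nu_in^i_t=0,\tag{5}$$
where $n^i_t$ is the unit vector from $a_t$ towards $\pi^i_t(x_t)$ whenever these two points differ.

**Update.** After the episode, choose $t$ to maximise $K^t|d_t|$. If the maximum is at most $\theta$, change nothing. Otherwise set
$$\nu_i\leftarrow\nu_i\Big(1+\Big\langle n^i_t,\frac{d_t}{|d_t|}\Big\rangle\Big)\qquad\text{for all }i.\tag{6}$$

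The learner uses no randomness and no optimism. It needs the first derivatives of the model only along the trajectory it has just followed.

**Theorem 4** *Let Assumption B hold, and let $\Pi$ be $\delta$-realisable with $\delta=\varepsilon K^{-F}$. For any sequence of start states, even one chosen adversarially, the learner makes at most $3\sqrt\kappa\ln N$ updates. Every episode without an update is $\varepsilon$-accurate.*

Proof: The second claim is Lemma 3(a).

By Eq. 5, the update keeps the weights non-negative and keeps their sum equal to 1. At an update, $t$ is a pivot and $|d_t|>\theta K^{-(F-1)}$. Therefore
$$\frac{|d_t|}{20\sqrt\kappa}>\frac{\varepsilon K^{-(F-1)}}{60\kappa^{3/2}}\ge\delta.$$
Lemma 3(b) applies with $y=\pi^\circ_t(x_t)$, so the weight of $\pi^\circ$ is multiplied by at least $1+1/(2\sqrt\kappa)$. That weight starts at $1/N$ and never exceeds 1. The number of updates is thus at most
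$$\frac{\ln N}{\ln\big(1+1/(2\sqrt\kappa)\big)}\le(2\sqrt\kappa+1)\ln N\le3\sqrt\kappa\ln N.\qquad∎$$

**Remark:** The proof uses the accuracy of $\pi^\circ$ only at the pivot states. Suppose accuracy fails at $j$ of them. If the inner product in Eq. 6 is halved, each failure at most halves the weight of $\pi^\circ$. The same count then gives at most $j+5\sqrt\kappa(\ln N+j)$ updates.

### 2.3 Approximated Value Functions

Let $V_t(x,w)$ be any approximated value function that is continuously differentiable in $x$, with $V_F=0$ and value-gradient $G_t(x,w)=\nabla_xV_t(x,w)$. Its greedy policy maximises $r_t(x,a)+V_{t+1}(f_t(x,a),w)$ over $a\in A$. Computing this policy uses the model. Where no maximiser exists, we choose any action.

**Corollary 5** *Let Assumption B hold and put $\delta=\varepsilon K^{-F}$. Let $w$ range over a ball of radius $D$ in $\mathbb R^W$, and let $G$ be $\Lambda$-Lipschitz in $w$, uniformly in $t$ and $x$. Suppose that some $w$ satisfies $\sup|G(\cdot,w)-G^*|\le\mu\delta/(2B)$. Then there is a value-gradient learner that is $\varepsilon$-accurate in all but*
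$$3\sqrt\kappa\;W\ln\Big(1+\frac{4DB\Lambda K^F}{\mu\varepsilon}\Big)$$
*episodes, for any sequence of start states.*

Proof: Take a net of the ball with radius $\mu\delta/(2B\Lambda)$ and at most $(1+4DB\Lambda/(\mu\delta))^W$ points. Let $\Pi$ be their greedy policies. Some net point has value-gradient error at most $\mu\delta/B$, so its Q-function $Q$ satisfies $|\nabla_aQ-\nabla_aQ^*|\le\mu\delta$. In particular, $Q$ attains its maximum over $A$.

Let $a$ be its greedy action and $e=\pi^*_t(x)-a$. Then $\langle\nabla_aQ(a),e\rangle\le0$, while strong concavity gives $\langle\nabla_aQ^*(a),e\rangle\ge\mu|e|^2$. Hence $|e|\le\delta$, and Theorem 4 applies. ∎

The bound is linear in $W$ and in $F$, whatever the architecture. The same list construction shows that Theorem 4 applies to any $N$ approximated value functions, one of which has value-gradient error at most $\mu\delta/B$.

## 3. Learning from the Total Reward Alone

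Fairbank argued that learning from values with local exploration is a stochastic approximation to learning from value-gradients. In our setting, such an approximation costs only a factor $\sqrt\kappa$ and logarithms.

Let $A=\mathbb R^m$ and fix $x_0$. The learner now has no model and no derivatives. It observes the states it visits, and the total reward at the end of each episode.

We assume that $R(x_0,\cdot)$ has Hessian of norm at most a known $\Lambda_R$, within distance 1 of every action sequence that a median policy can produce. Such a bound exists whenever the model is twice continuously differentiable and the policies are bounded on bounded sets. It affects only the size of the exploratory perturbations.

**Theorem 6** *In this setting, let Assumption B hold and let $\Pi$ be $\delta$-realisable with $\delta=\varepsilon(32K)^{-F}$. For $0<\zeta<1$, put*
$$M=\lceil140\,\kappa\ln(3N/\zeta)\rceil,\qquad\ell=1+\lceil\log_2F\rceil.$$
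*There is a randomised learner that uses $O\big(M\ell\ln(3M\ell/\zeta)\big)$ episodes, and outputs an $\varepsilon$-accurate trajectory with probability at least $1-\zeta$.*

The number of episodes is independent of $n$ and $m$, and only polylogarithmic in $F$. The learner finds a pivot by bisection over time, and then makes one comparison between two episodes. The proof is in Appendix A.

## 4. Necessity of the Function Approximator

Under Assumption B, each start state has exactly one locally extremal trajectory, by Theorem 1. One might therefore expect BPTT, or a higher-order trajectory optimiser, to find it efficiently with no approximator. This is false.

A *query* names any $(t,x,a)$, reachable or not. It returns the value of $r_t$ and its derivatives of all orders at that point.

**Theorem 7** *There are absolute constants $\mu,L,B,\varepsilon_0>0$ with the following property. For every $h\ge1$ and $F\ge h+1$ there is a family of $N_h$ problems, with $\ln N_h=\Theta(h2^h)$, such that:*

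*(a) All members have $x_0=0$, unconstrained actions, $n=m=O(h)$, the same linear dynamics, and infinitely differentiable rewards. All satisfy Assumption B with these constants.*

*(b) Suppose a randomised algorithm knows the family and makes fewer than $2^{h+1}-2$ queries to a uniformly random member. Then it outputs an action within $\varepsilon_0$ of $\pi^*_0(x_0)$ with probability at most $1/10$.*

The proof is in Appendix B. A first action at distance more than $\varepsilon_0$ from the optimum loses at least $\mu\varepsilon_0^2/2$ of total reward.

**Corollary 8** *For constant accuracy and constant $\mu$, $L$ and $B$:*

*(a) With no function approximator, the worst case requires at least $2^F-2$ queries.*

*(b) With an exactly realisable list of at most $N$ policies, and $N$ large, the worst case requires $\Omega(\ln N/(\ln\ln N)^2)$ episodes. This holds even with a fixed start and access to all derivatives.*

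Proof: For (a), take $h=F-1$. For (b), take the largest $h$ with $N_h\le N$, let $F=h+1$, and let $\Pi$ be the optimal policies of the family. An episode amounts to $h+1$ queries. Also $2^h=\Omega(\ln N/h)$ and $h=O(\ln\ln N)$. ∎

The hard problem is a binary tree of subproblems, each holding two hidden directions. The first direction is revealed only by the value-gradient of the left subproblem. Acting on it moves the trajectory to the right subproblem, whose value-gradient reveals the second direction. A subproblem passes on its own value-gradient only when both directions are known.

Hiding random directions behind flat regions is a standard device (Woodworth and Srebro, 2016; Carmon et al., 2020), and the recursion resembles recursive Fourier sampling (Bernstein and Vazirani, 1997). The difficulty here is to keep every $Q^*_t$ strongly concave, with no loss of scale from one level to the next.

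## 5. Conclusions

For deterministic problems satisfying Assumption B, we have shown the following.

- Value-gradients give global optimality with no exploration. The only requirement on the approximator is that it contains a sufficiently accurate candidate.
- For constant $\kappa$, the worst-case number of episodes is $\ln N$, up to factors polynomial in $\ln\ln N$.
- A function approximator is not redundant, even when the model and all its derivatives can be evaluated anywhere. Without one, the cost can be exponential in the horizon. An approximated policy serves as well as an approximated value function for this purpose.

The results have these limitations.

- The learner evaluates all $N$ candidates at each step, so Corollary 5 is not a polynomial-time algorithm.
- The tolerated approximation error, and the perturbations in Theorem 6, are exponentially small in $F$. Stochastic models and noisy rewards are not covered.
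- Problems whose optimal value function has kinks are excluded.
- We have not shown that the factor $\sqrt\kappa$ is optimal.

## Appendix A. Proof of Theorem 6

Since $A=\mathbb R^m$, the vector $d=(d_0,\dots,d_{F-1})$ is the gradient of $R/L$ with respect to the actions. A *probe* in direction $v\in\mathbb R^{mF}$ returns $\langle d,v\rangle$. We first assume exact probes, and then replace each one by an episode.

Put $k=\lceil6\ln(3M\ell/\zeta)\rceil$, $\alpha=1/(25\sqrt\kappa)$, and
$$\tau_t=\frac\theta4(32K)^{-t},\qquad S_t^2=\sum_{s\ge t}K^{2(s-t)}|d_s|^2.$$

**Tests.** To test step $t$, make $k$ independent probes. Each has $v_s=K^{s-t}\xi_s$ for $s\ge t$ and $v_s=0$ for $s<t$, where the $\xi_s$ are standard Gaussian vectors. Each result is a centred Gaussian with standard deviation $S_t$. The test answers *large* if more than half of the results exceed $\tau_t$ in absolute value, and *small* otherwise.

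A test is *wrong* if it answers large when $S_t\le\tau_t/2$, or small when $S_t\ge4\tau_t$. A standard Gaussian $Z$ has $\Pr(|Z|>2)<0.05$ and $\Pr(|Z|>1/4)>0.8$. By Hoeffding's inequality, a test is wrong with probability at most $e^{-0.18k}$.

**The learner.** Start with equal weights, and repeat the following for at most $M$ rounds.

1. Follow the median policy for one episode.
2. Test step 0. If the answer is small, output the trajectory and stop.
3. Regarding step $F$ as small, find by bisection a $t$ that tested large while $t+1$ tested small.
4. Draw a fresh standard Gaussian $\xi\in\mathbb R^m$, and probe to obtain $y=\operatorname{sign}\langle d_t,\xi\rangle$. Multiply each $\nu_i$ by $\exp(\alpha y\langle n^i_t,\xi\rangle)$ and renormalise.

There are at most $M\ell$ tests, so some test is wrong with probability at most $\zeta/3$.

**Correctness of steps 2 and 3.** Suppose that no test is wrong. If the learner stops, then $S_0<\theta$, and Lemma 3(a) shows that the output is $\varepsilon$-accurate.

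Otherwise, $S_t>\tau_t/2$ and $KS_{t+1}<4K\tau_{t+1}=\tau_t/8$. So
$$|d_t|\ge S_t-KS_{t+1}>3\tau_t/8>KS_{t+1}\ge K^{s-t}|d_s|\qquad(s>t).$$
Thus $t$ is a pivot. Moreover,
$$\frac{|d_t|}{20\sqrt\kappa}>\frac{\varepsilon(32K)^{-(F-1)}}{640\,\kappa^{3/2}}\ge\delta.$$
Lemma 3(b) now gives $\langle n^\circ_t,d_t/|d_t|\rangle\ge1/(2\sqrt\kappa)$, where $n^\circ_t$ is the vector belonging to $\pi^\circ$.

**Progress in step 4.** Let $\nu_\circ$ be the weight of $\pi^\circ$. The update multiplies $1/\nu_\circ$ by $\sum_i\nu_ie^{X_i}$, where $X_i=\alpha y\langle n^i_t-n^\circ_t,\xi\rangle$. By Eq. 5,
$$\mathbb E\sum_i\nu_iX_i=-\alpha\sqrt{2/\pi}\,\Big\langle n^\circ_t,\frac{d_t}{|d_t|}\Big\rangle\le-\frac{0.39\,\alpha}{\sqrt\kappa}.$$
We have $e^X\le1+X+\frac12X^2e^{|X|}$, and
$$\mathbb E\big[\tfrac12X_i^2e^{|X_i|}\big]\le2\alpha^2\,\mathbb E\big[Z^2e^{|Z|/10}\big]\le5\alpha^2.$$
The expected multiplier is therefore at most
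$$1-\frac{0.39\,\alpha}{\sqrt\kappa}+5\alpha^2\le1-\frac1{140\kappa}.$$

Let $\mathcal E_j$ be the event that the first $j$ rounds all reach step 4 with no wrong test. By induction, after round $j$,
$$\mathbb E[\mathbf 1_{\mathcal E_j}/\nu_\circ]\le N\Big(1-\frac1{140\kappa}\Big)^j.$$
Since $\nu_\circ\le1$, this gives $\Pr(\mathcal E_M)\le\zeta/3$.

**Replacing probes by episodes.** To probe in direction $v$, replay the stored actions with $\beta v$ added, and divide the change in total reward by $\beta L$. The learner then uses at most $M(k\ell+2)$ episodes.

Choose $Y$ so that all probe directions have $|v|\le Y$, except with probability $\zeta/6$. For $\beta\le1/Y$, each such probe has error at most $\iota=\beta\Lambda_RY^2/L$.

Run the exact and the approximate learners with the same random numbers. They use probes only through comparisons with $\tau_t$ and through signs, so they agree until one of these decisions differs. Suppose $\iota\le\tau_{F-1}/2$.

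- A centred Gaussian has density at most $1/|z|$ at $z$, whatever its variance. So an exact result lies within $\iota$ of $\pm\tau_t$ with probability at most $8\iota/\tau_t$.
- If no test has been wrong, then $|d_t|>3\tau_t/8$ in step 4. So the exact result there lies within $\iota$ of zero with probability at most $3\iota/\tau_t$.

Choose $\beta$ small enough that these probabilities, summed over all probes, total at most $\zeta/6$. This choice depends only on known quantities. The overall failure probability is at most $\zeta/3+\zeta/3+\zeta/6+\zeta/6=\zeta$. ∎

## Appendix B. Proof of Theorem 7

Auxiliary symbols in this appendix are local to it.

### B.1 The Problem

Fix three infinitely differentiable functions on $\mathbb R$:

- $\chi$, with values in $[0,1]$, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[\frac34,\infty)$;
- $\omega$, with values in $[0,1]$, equal to 1 on $[-\frac18,\frac18]$ and to 0 outside $(-\frac14,\frac14)$;
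- $\operatorname{rnd}$, with $\operatorname{rnd}(b+1)=\operatorname{rnd}(b)+1$, and $\operatorname{rnd}(b)=j$ whenever $b$ is within $\frac14$ of the integer $j$.

Absolute constants $\varrho\ge16$, $\gamma\le1$, $\eta\le\min(\gamma/2,1/16)$ and $M$ are chosen in Lemma 9. Put $k=\lceil\varrho^2h/\eta^2\rceil$, and define
$$\phi(s)=s\,\omega\big(s/(8\eta)\big)\quad(s\in\mathbb R),\qquad\sigma(z)=z\,\omega(|z|/\varrho)\quad(z\in\mathbb R^k).$$
Then $\phi(s)=s$ for $|s|\le\eta$, $\phi(s)=0$ for $|s|\ge2\eta$, and $|\phi|\le2\eta$. Also $\sigma(z)=z$ for $|z|\le2$, and $|\sigma(z)|\le\min(|z|,\varrho/4)$. The first and second derivatives of $\sigma$ have operator norms at most $C$ and $C/\varrho$, where $C$ is absolute.

**Keys.** The nodes of the tree are the pairs $(t,j)$ with $0\le t<h$ and $0\le j<2^t$. Each node has two *keys* $u_{t,j},v_{t,j}\in\{\pm k^{-1/2}\}^k$. A member of the family is a choice of all the keys, so $\log_2N_h=2k(2^h-1)$. Summing over the nodes at level $t$, put
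$$u_t(b)=\sum_j\omega(b-j)u_{t,j},\qquad v_t(b)=\sum_j\omega(b-j)v_{t,j},\qquad\psi_t(b)=\sum_j\omega(b-j).$$
At most one term in each sum is non-zero, so $|u_t(b)|=|v_t(b)|=\psi_t(b)$. All three functions are zero for $t=-1$.

**Dynamics.** States and actions lie in $\mathbb R\times\mathbb R^k\times\mathbb R^k$. For $x=(\bar b,\bar z,\bar z')$, let
$$f_t(x,a)=(2\bar b,0,0)+a.$$
We write this next state as $y=(b,z,z')$. For fixed $x$, choosing $a$ is the same as choosing $y$.

**Rewards.** At level $t$, abbreviate $\psi=\psi_t(b)$ and
$$s=\langle u_t(b),\sigma(z)\rangle,\qquad s'=\langle v_t(b),\sigma(z')\rangle.$$
Let $\bar s$ and $\bar s'$ be the same quantities for $x$ at level $t-1$. Define
$$P_t(y)=\phi(s)+\gamma\chi(s)\phi(s'),\qquad\hat b=2\operatorname{rnd}(\bar b)+\chi(4\bar s).$$
Thus $P_{-1}=0$ and $|P_t|\le4\eta$. For $0\le t<h$, define
$$H=s-\tfrac12\psi^2+\gamma\chi(s)s'-\tfrac12\gamma^2\chi(s)^2\psi^2-\tfrac12|z|^2-\tfrac12|z'|^2,$$
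$$Q_t(x,a)=H-\tfrac M2(b-\hat b)^2+\chi(s'/\gamma)\,\omega(b-\hat b)\,P_{t-1}(x).$$
The rewards are
$$r_t(x,a)=\begin{cases}Q_t(x,a)-P_t(y)&\text{if }t<h,\\P_{h-1}(x)-\frac12|a|^2&\text{if }t=h,\\-\frac12|a|^2&\text{if }t>h.\end{cases}$$

**Lemma 9** *The constants can be chosen so that Assumption B holds with absolute $\mu$, $L$ and $B$. Moreover, $V^*_t=P_{t-1}$ for $t\le h$, and $\pi^*_0(0)=(0,u_{0,0},\gamma v_{0,0})$.*

Proof: We first check concavity. Consider the Hessian of $Q_t$ in $(z,z')$. The quadratic terms contribute $-I$. We make three choices in turn:

1. Take $\varrho$ so large that the term $s$ contributes norm at most $1/6$.
2. Take $\gamma$ so small that the two terms of $H$ containing $\gamma$ together contribute at most $1/6$.
3. Take $\eta$ so small that the last term of $Q_t$ contributes at most $1/6$. This is possible because $P_{t-1}(x)$ does not depend on the action and is at most $4\eta$ in size.

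This Hessian is then at most $-I/2$. Apart from the term containing $M$, all second derivatives in the action that involve $b$ are bounded by an absolute constant $C_1$. With $M=1+C_1+4C_1^2$, the full Hessian in the action is at most $-I/4$.

The functions $s$, $s'$, $\bar s$, $\bar s'$, $\psi$, $P_{t-1}$ and $\hat b-2\bar b$ are bounded, with first and second derivatives bounded by absolute constants. Also, $b-\hat b$ is the first coordinate of $a$ minus $\hat b-2\bar b$. It follows that $\partial_a\nabla_aQ_t$ and $\partial_a\nabla_xQ_t$ are bounded by absolute constants.

We next show that $\max_aQ_t(x,a)=P_{t-1}(x)$. Completing squares and using $|\sigma(z)|\le|z|$,
$$H\le-\tfrac12|\sigma(z)-u_t(b)|^2-\tfrac12|\sigma(z')-\gamma\chi(s)v_t(b)|^2\le0.$$
Let $y^*$ be the point with $b=\hat b$, $z=u_t(\hat b)$ and $z'=\gamma\chi(\psi_t(\hat b)^2)v_t(\hat b)$. There $H=0$. If $P_{t-1}(x)=0$, then $y^*$ is the maximiser and the maximum is 0.

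Suppose $P_{t-1}(x)\ne0$. Then $\bar s\ne0$, so $\bar b$ is within $\frac14$ of the index $i$ of a node at level $t-1$. Also, either $|\bar s|<2\eta$ or $\bar s>\frac12$. Hence $\hat b$ equals $2i$ or $2i+1$, and $\psi_t(\hat b)=1$.

At $y^*$ we then have $s'=\gamma$, so the factor $\chi(s'/\gamma)\,\omega(b-\hat b)$ equals 1 near $y^*$. Thus $y^*$ is a local maximiser with value $P_{t-1}(x)$. By concavity it is the global maximiser.

Finally, $V^*_t=0$ for $t>h$ and $V^*_h=P_{h-1}$. Backward induction gives $Q^*_t=Q_t$ and $V^*_t=P_{t-1}$ for $t<h$. At $t=0$ and $x=0$ we have $\hat b=0$, which gives the stated optimal action. ∎

### B.2 What a Query Reveals

Consider a query $(t,x,a)$ with $t\le h$, since later steps reveal nothing. Its *parent* is the node $(t-1,i)$ with $|\bar b-i|\le\frac14$, and its *child* is the node $(t,j)$ with $|b-j|\le\frac14$, when these exist. Near the query, $r_t$ involves no keys except those of the parent and child.

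We maintain a set of *disclosed* keys, initially empty. Conditions in the following rules refer to the set as it was before the query. The rules apply only when the parent exists.

- If $t=h$, disclose the parent's $u$ if it is undisclosed, and otherwise the parent's $v$.
- If $t<h$, the child's $v$ is disclosed and $j=2i$, disclose the parent's $u$.
- If $t<h$, the child's $v$ and the parent's $u$ are disclosed and $j=2i+1$, disclose the parent's $v$.

Each query discloses at most one new key. A node's $v$ is disclosed only after its $u$ and, for $t<h-1$, after the $v$ of both nodes below it. By induction, $v_{0,0}$ is disclosed only once all $2^{h+1}-2$ keys have been.

The keys $u$ and $v$ of the parent are paired with $\sigma(\bar z)$ and $\sigma(\bar z')$. Those of the child are paired with $\sigma(z)$ and $\sigma(z')$. A query *guesses* if one of these keys was undisclosed before the query, and its inner product with its partner has absolute value at least $\eta$.

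**Lemma 10** *If a query does not guess, then $r_t$ near the query is determined by the query and the keys disclosed up to and including it.*

Proof: Near the query, each of $s,s',\bar s,\bar s'$ that belongs to a previously undisclosed key has absolute value less than $\eta$.

Let $t=h$. If the parent's $u$ was undisclosed, then $\chi(\bar s)=0$, so $P_{h-1}=\phi(\bar s)$, which involves only the key now disclosed. Otherwise both keys of the parent are now disclosed.

Let $t<h$. The terms of $r_t$ that involve keys are
$$s-\phi(s),\qquad\gamma\chi(s)\big(s'-\phi(s')\big),\qquad-\tfrac12\gamma^2\chi(s)^2\psi^2,$$
$$-\tfrac M2(b-\hat b)^2,\qquad\chi(s'/\gamma)\,\omega(b-\hat b)\,P_{t-1}(x).$$
The first three vanish if the child's $u$ is undisclosed. The second also vanishes if the child's $v$ is undisclosed. In the fourth, $\hat b=2\operatorname{rnd}(\bar b)$ if the parent's $u$ was undisclosed. So these four terms depend only on disclosed keys.

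The fifth term vanishes unless the parent and child exist and the child's $v$ is disclosed, because $\eta\le\gamma/2$. In that case, we use that $\hat b=2i$ wherever $\phi(\bar s)\ne0$, and $\hat b=2i+1$ wherever $\chi(\bar s)\ne0$. This gives
$$\omega(b-\hat b)P_{t-1}(x)=\omega(b-2i)\,\phi(\bar s)+\gamma\,\omega(b-2i-1)\,\chi(\bar s)\,\phi(\bar s').$$
The first summand vanishes near the query unless $j=2i$, and then the parent's $u$ is now disclosed. The second vanishes near the query unless $j=2i+1$ and the parent's $u$ was already disclosed, and then the parent's $v$ is now disclosed. ∎

### B.3 Completion of the Proof

Choose the keys independently and uniformly. Consider a simulated run in which every query is answered from the disclosed keys alone, by the expressions in Lemma 10. The real run agrees with the simulated one until the first guess.

In the simulated run, each query and each choice of key to disclose depends only on the algorithm's random numbers and the keys already disclosed. So, given the history, every undisclosed key is still uniform. Its partner has norm at most $\varrho/4$. By Hoeffding's inequality, their inner product reaches $\eta$ in absolute value with probability at most
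$$2\exp(-8k\eta^2/\varrho^2)\le2e^{-8h}.$$

With fewer than $2^{h+1}-2$ queries, $v_{0,0}$ is still undisclosed at the end. Put $\varepsilon_0=\gamma/2$. Suppose the output is within $\varepsilon_0$ of $(0,u_{0,0},\gamma v_{0,0})$. Then its last block $z'$ satisfies $\sigma(z')=z'$ and $\langle v_{0,0},z'\rangle\ge\gamma/2\ge\eta$. This is one more event of the same kind.

There are at most four such events per query and one for the output, so at most $2^{h+3}$ in all. The algorithm therefore succeeds with probability at most $2^{h+4}e^{-8h}<1/10$. Together with Lemma 9, this proves Theorem 7. ∎

## References

E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM Journal on Computing*, 26, 1997.

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024. arXiv:1906.01786.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

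K. Dong, J. Yang and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021. arXiv:2102.04168.

E. Emamjomeh-Zadeh, D. Kempe and V. Singhal. Deterministic and probabilistic binary search in graphs. *STOC*, 2016.

M. Fairbank. Reinforcement learning by value gradients. arXiv:0803.3539, 2008.

R. Gilad-Bachrach, A. Navot and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21, 1946.

S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

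V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

Z. Wen and B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. arXiv:1307.4847, 2013.

P. J. Werbos. Backpropagation through time: What it does and how to do it. *Proceedings of the IEEE*, 78, 1990.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
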